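\documentclass{llncs}
\usepackage{amsmath}

\title{A Short Proof of the Price of Anarchy Bound for Cost-Sharing in Real-Time Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider scheduling games in which each of $n$ unit jobs picks a time slot from an interval, and the $x$ jobs on a slot split its cost $c(x)$ equally. Georgoulaki and Kollias proved that for $c(x)=x^d$ with $0<d<1$ the worst case pure price of anarchy is $\Theta(n^{(1-d)/2})$. We give a shorter proof, which needs no power sums, integrals or asymptotic estimates. It places the price of anarchy within a factor $3$ of $n^{(1-d)/2}$ for every $n$ and every $0\le d<1$. One further estimate recovers their leading term $2n^{(1-d)/2}/(1+d)$, with additive error at most $4$. The proof uses only monotonicity. It therefore also determines, within a factor $3$, the worst case price of anarchy of games with at most $n$ jobs for every positive nondecreasing cost function with strictly decreasing cost shares.
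\end{abstract}

\section{Introduction}

Tamir \cite{T18} proposed cost-sharing games in real-time scheduling as a model of selfish users who pay for the energy a server consumes. In the version we consider, each of $n$ jobs needs one time slot between its release time and its deadline. Running $x$ jobs in a slot costs $c(x)$, and each of them is charged $c(x)/x$. An assignment in which no job can lower its charge by moving is a {\em Nash equilibrium} (NE). The {\em price of anarchy} (PoA) compares the most expensive NE with the cheapest assignment.

When $c(x)=x^d$ with $0<d<1$, jobs gain from running together, yet an equilibrium can leave them scattered. The main theorem of Georgoulaki and Kollias \cite{GK19} on load-dependent costs states that the worst case PoA is then $\Theta(n^{(1-d)/2})$. The purpose of this paper is to prove that theorem more simply.

The idea is that we need not find the worst way for an equilibrium to scatter the jobs. Take $h^2$ jobs that share a slot in the optimum. In a NE, those that see a load of at most $h$ occupy at most $2h$ slots, which together cost at most $2h\,c(h)$. The others pay at most $c(h)/h$ each, and so at most $h\,c(h)$ together. The group thus pays at most $3h\,c(h)$, against $c(h^2)$ in the optimum. This is the upper bound.

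\subsection{Related Work}

Our starting point is the proof in \cite{GK19}. For the jobs of each optimal slot, it first shows that at most two of their equilibrium slots have any given load. It then finds the most expensive distribution of these jobs over the load levels, up to an integer cutoff defined by a quadratic inequality. Finally, it bounds the resulting power sum by an integral and converts the cutoff back to the number of jobs asymptotically. The lower bound estimates a second power sum, on an instance whose loads form a two-sided staircase.

We take three things from \cite{GK19}: the grouping of jobs by optimal slot, the deviation toward that slot, and the staircase, which we pad to allow every $n$. The extremal distribution, its cutoff, the integral and the asymptotic conversion are all replaced by one split into light and heavy slots. In the lower bound we compare the payments of a single job in place of evaluating the total cost. Splitting objects into light and heavy ones is a standard device, used for example for vertex degrees in \cite{AYZ97}.

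The bound $\Theta(\sqrt n)$ for unit costs, which is the case $d=0$, is due to Tamir \cite{T18}. A later journal treatment of the model is \cite{GKT21}. The comparison above is with the arXiv text of \cite{GK19}, which contains the simplest earlier proof we know; we have not consulted the proofs in \cite{T18,GKT21}. All these games are congestion games and hence have pure equilibria \cite{R73}. The PoA originates in \cite{KP09}.

\subsection{Summary of Our Results and Roadmap}

Section \ref{model} defines the game. Section \ref{order} contains the whole proof of the $\Theta(n^{(1-d)/2})$ bound for $0\le d<1$ and relies on no earlier result. Two supplements follow from the same argument. Section \ref{constant} derives the leading constant $2/(1+d)$, noted in \cite[Remark 1]{GK19}, with an explicit error term; this is the only place where we estimate a sum. Section \ref{general} treats all positive nondecreasing costs with strictly decreasing shares, which addresses, for that class, the question in \cite{GK19} about other cost functions. Section \ref{conclusion} gives open problems. We do not revisit the results of \cite{GK19} on $d>1$ or on coordination mechanisms.

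\section{Preliminaries}\label{model}

A game has finitely many consecutive integer time slots, $n\ge1$ jobs, and a cost function $c$ with $c(0)=0$. Shifting time does not change the game, so we allow slots with nonpositive indices. Job $j$ has a nonempty {\em window} $[r_j,d_j)$ of consecutive slots, and an assignment $s$ gives it a slot $s_j$ in that window. The {\em load} $l_u(s)$ is the number of jobs on slot $u$. A job on a slot of load $x$ pays the {\em share} $c(x)/x$, so the payments add up to the total cost
\[ C(s)=\sum_u c(l_u(s)). \]

Throughout the paper the share is strictly decreasing in $x$. A job on slot $v$ therefore gains by moving to another slot $u$ exactly when $l_u(s)+1>l_v(s)$. Since loads are integers, $s$ is a NE if and only if, for every job $j$,
\begin{equation}\label{nash}
l_u(s)<l_{s_j}(s)\qquad\text{for all } u\in[r_j,d_j)\setminus\{s_j\}.
\end{equation}
The PoA of a game is the largest ratio $C(s)/C(s^*)$, where $s$ is a NE and $s^*$ is an optimal (minimum cost) assignment.

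\section{Monomial Cost Functions}

In this section $c(x)=x^d$ for $x>0$, where $0\le d<1$. The cost $x^d$ is nondecreasing and the share $x^{d-1}$ is strictly decreasing.

\subsection{The Order of Growth}\label{order}

The following is Theorem 1 of \cite{GK19} with explicit constants. Lemma \ref{upper} gives the upper bound and Lemma \ref{lower} the lower bound.

\begin{theorem}\label{main}
Let $n\ge1$ and $c(x)=x^d$ with $0\le d<1$. The worst case PoA over games with $n$ jobs lies between $\frac13 n^{(1-d)/2}$ and $3n^{(1-d)/2}$. In particular, it is $\Theta(n^{(1-d)/2})$.
\end{theorem}

\begin{lemma}\label{upper}
In a game with $n$ jobs and $c(x)=x^d$, $0\le d<1$, every NE $s$ and every optimal assignment $s^*$ satisfy
\[ C(s)\le 3n^{(1-d)/2}\,C(s^*). \]
\end{lemma}
\begin{proof}
Let $J(t)$ be the set of jobs on an occupied slot $t$ of $s^*$, and put $h=\sqrt{|J(t)|}$, which need not be an integer. Among the slots that these jobs use in $s$, call $u$ {\em light} if $l_u(s)\le h$ and {\em heavy} otherwise.

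Suppose $u,v$ are light and $t\le u<v$. A job of $J(t)$ on $v$ has both $t$ and $v$ in its window, hence also $u$, so \eqref{nash} gives $l_u(s)<l_v(s)$. The light slots from $t$ onward thus have distinct integer loads in $[1,h]$, and by symmetry so do those before $t$. Hence there are at most $2h$ light slots.

Each light slot costs at most $h^d$, and each job on a heavy slot pays at most $h^{d-1}$. So the $h^2$ jobs of $J(t)$ pay in $s$ at most
\[ 2h\cdot h^d+h^2\cdot h^{d-1}=3h^{1-d}\,|J(t)|^d\le 3n^{(1-d)/2}\,c(l_t(s^*)). \]
Adding over the occupied slots $t$ of $s^*$ gives the lemma.\qed
\end{proof}

\begin{lemma}\label{lower}
For every $n\ge1$ and $c(x)=x^d$, $0\le d<1$, some game with $n$ jobs has PoA at least $\frac13 n^{(1-d)/2}$.
\end{lemma}
\begin{proof}
Let $m=\lfloor\sqrt n\rfloor$. Place $|u|$ jobs on each slot $u$ with $-m<u\le m$. This uses $m^2$ jobs; add the remaining $n-m^2\le 2m$ to slot $m$. Let the window of a job on $u$ consist of the slots from $0$ to $u$, inclusive. Loads strictly increase away from $0$, so this assignment is a NE by \eqref{nash}.

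No load exceeds $3\sqrt n$, so every job pays at least $(3\sqrt n)^{d-1}$. If all jobs used slot $0$, each would pay $n^{d-1}$. The PoA is therefore at least $(\sqrt n/3)^{1-d}\ge\frac13 n^{(1-d)/2}$.\qed
\end{proof}

\subsection{The Leading Constant}\label{constant}

The proof of Theorem \ref{main} is complete. The same split and the same instance also give the sharp constant, once we keep track of the individual loads.

\begin{proposition}\label{sharp}
Let $n\ge1$ and $c(x)=x^d$ with $0\le d<1$. The worst case PoA over games with $n$ jobs differs from $2n^{(1-d)/2}/(1+d)$ by at most $4$.
\end{proposition}
\begin{proof}
For real $h\ge1$ and $a\ge0$, let $S_a(h)=\sum_{x=1}^{\lfloor h\rfloor}x^a$. As $x^a$ is nondecreasing, comparison with $\int_0^h x^a\,dx$ gives
\begin{equation}\label{sum}
\left|S_a(h)-\frac{h^{1+a}}{1+a}\right|\le h^a.
\end{equation}

In the proof of Lemma \ref{upper}, charge each job of $J(t)$ a base amount $h^{d-1}$. Only jobs on light slots pay more. On a light slot of load $x$, their total excess is at most $x(x^{d-1}-h^{d-1})$, which is nonnegative. Each load occurs on at most two light slots. By \eqref{sum} with $a=d$ and $a=1$, the jobs of $J(t)$ pay at most
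\[ h^{1+d}+2S_d(h)-2h^{d-1}S_1(h)\le\frac{2h^{1+d}}{1+d}+4h^d. \]
Since $1\le h\le\sqrt n$, this is at most $2n^{(1-d)/2}/(1+d)+4$ times their cost $h^{2d}$ in $s^*$. Adding over $t$ gives the upper bound.

The NE of Lemma \ref{lower} costs at least
\[ 2S_d(\sqrt n)-m^d\ge\frac{2n^{(1+d)/2}}{1+d}-3n^{d/2}, \]
again by \eqref{sum}. The optimum costs at most $n^d$, so the PoA of that game is at least $2n^{(1-d)/2}/(1+d)-3$.\qed
\end{proof}

\section{General Costs with Decreasing Shares}\label{general}

Lemmas \ref{upper} and \ref{lower} use the formula for $c$ only to simplify the final ratios. Without that simplification they prove the following.

\begin{theorem}\label{all}
Let $c$ be positive and nondecreasing on $[1,\infty)$, with $c(x)/x$ strictly decreasing, and let
\[ R(n)=\max_{k\in\{1,\dots,n\}}\frac{\sqrt k\;c(\sqrt k)}{c(k)}. \]
The worst case PoA over games with at most $n$ jobs lies between $R(n)/3$ and $3R(n)$.
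\end{theorem}
\begin{proof}
The count of light slots in Lemma \ref{upper} depends only on \eqref{nash}. Hence the $h^2$ jobs of $J(t)$ pay at most
\[ 2h\,c(h)+h^2\,\frac{c(h)}{h}=3h\,c(h)\le 3R(n)\,c(h^2), \]
and we add over $t$. For the lower bound, let $k$ attain the maximum, put $h=\sqrt k$, and take the NE of Lemma \ref{lower} with $k$ jobs. Each job pays at least $c(3h)/(3h)\ge c(h)/(3h)$. The NE thus costs at least $h\,c(h)/3$, while the optimum costs at most $c(k)$.\qed
\end{proof}

\begin{remark}
A cost function that satisfies the hypotheses on the positive integers can be extended by linear interpolation, which preserves them. As an example of the theorem, $c(x)=\ln(1+x)$ gives worst case PoA $\Theta(\sqrt n)$, because $\frac12\le c(\sqrt k)/c(k)\le1$ for all $k\ge 1$.
\end{remark}

\section{Conclusion and Open Problems}\label{conclusion}

For $0\le d<1$, the bound $\Theta(n^{(1-d)/2})$ has a short explanation. In equilibrium, $k$ jobs with a common feasible slot pay on average at most three times the share at load $\sqrt k$, and the staircase makes them pay at least a third of that share. Both facts hold for every positive nondecreasing cost with strictly decreasing shares.

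The count of light slots depends on unit loads and on all slots having the same cost function. It would be interesting to know whether a similar split gives tight bounds for load-dependent costs when jobs have different weights or costs vary over time. The argument also says nothing about increasing shares, where jobs avoid one another. In particular, it does not address the exact PoA for $d>1$, a question raised in \cite{GK19}.

\end{document}
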